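# The approximability of sailing speed optimization with containership resource sharing, transshipment and optional contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shipping line must divide a limited fleet among weekly services and decide which transit times are worth promising. We study this problem when cargo may be transshipped any number of times and a contract is lost unless all of its transit time limits are met. Itineraries and connection allowances are fixed, and ship capacity is not binding. When each service sails at a single speed, we determine the best guarantee attainable in polynomial time for every positive nonincreasing table of fuel costs, assuming P ≠ NP. One linear program attains it. When speeds vary by leg, we assume power-law fuel consumption and a top speed that gives a round trip of whole weeks. Our upper and lower bounds then meet as the services become long, and the limit is the constant of a Hardy-type inequality. Under the cubic law, the limiting ratio for total cost is about 1.2965. In the same limit, one can earn the profit that would be optimal at κ times the bunker price for every κ > 9/4, and doing so is NP-hard for every κ < 9/4.

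*Keywords:* Containership, Sailing speed, Transit time, Transshipment, Approximation algorithm, Hardy's inequality

## 1. Introduction

This paper concerns the choice of ship numbers and sailing speeds on liner services that draw on a common fleet. Adding a ship to a service lets it sail more slowly and burn less fuel. It also lengthens transit times and leaves one ship fewer for the other services.

Wang and Wang (2016) solved this problem to any additive accuracy in polynomial time. They represented customers by either a linear inventory cost or a list of transit time limits, each confined to one service. Their discussion points to two issues outside both models. First, a limit on transshipped cargo involves several services, so the network no longer decomposes. Second, both representations stand in for the revenue that good service earns. A line can decline business that would cost too much fuel, and this makes the problem nonconvex even if fractional ships are allowed.

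We include both features and ask how much can still be achieved in polynomial time. Itineraries are given, each transshipment takes a fixed allowance of time, and capacity is not binding. Customers offer *contracts*, each covering one or more itineraries with transit time limits. The contributions are as follows.

(1) For a single speed per service and tabulated fuel costs, we give an algorithm based on one linear program. It respects weekly frequency, fleet sizes and all mandatory limits. Its guarantee depends only on the fuel tables, and not on the number of services, transshipments or itineraries per contract (Theorem 1).

(2) We prove that improving this guarantee is NP-hard for every fuel table, and at every point of the trade-off between fuel and lost revenue (Theorem 3). The hard instances use a constant number of transshipments per itinerary, which grows as the threshold is approached.

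(3) For leg-specific speeds, under the fuel and top-speed assumptions of Section 3, we determine the threshold in the limit of long services. Under the cubic law it is about 1.2965 for total cost, and 9/4 when the whole error is charged to fuel (Corollary 1).

(4) We also replace contracts by freight pricing with a linear value of time. For a single speed per service and convex fuel tables, we again find the exact threshold. Its worst-case limit under the cubic law is about 1.156 (Theorem 4).

## 2. Literature Review

Ronen (2011) optimized speed and fleet size for one service. Wang (2016) gave a pseudo-polynomial-time algorithm for services sharing a fleet, and Wang and Wang (2016) improved it to polynomial time. Richer models have been studied computationally. Wang et al. (2013) let demand depend on transit time. Karsten et al. (2018), the closest model to ours, optimized speeds and cargo routing under network-wide transit time limits by Benders decomposition and column generation. Reinhardt et al. (2020) optimized network speeds under business constraints. These models contain features that we omit. We know of no earlier polynomial-time approximation guarantee for the problem studied here.

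Several of our tools come from other fields. Accepting the customers whose linear programming variable exceeds a threshold goes back to Bienstock et al. (1993); see Williamson and Shmoys (2011) for random thresholds. The use of averaged quantiles to bound conditional means is classical (Blackwell and Dubins, 1963), and Meilijson and Nádas (1979) applied related ideas to path lengths. Hardy's inequality with a negative exponent is due to Knopp (1928). We prove a truncated form by the standard device of an auxiliary differential equation (cf. Beesack, 1961).

Kumar et al. (2011) converted linear programming gaps into Unique Games hardness for monotone problems with hard constraints of bounded arity. Our lower bound is in the same spirit. It is an NP-hardness result, obtained by composing the hypergraphs of Guruswami and Lee (2018) with themselves.

The new elements here are (1) a rounding rule that meets all accepted limits at once, however many legs they involve, and (2) a reduction showing that the loss of this rule is unavoidable for every fuel table.

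## 3. Problem Description

Time is measured in weeks, and all data are rational.

**Sets**

- $R$, $V$: services and ship types
- $R_v$: services that use type $v$
- $I_r$: legs of service $r$
- $K$: optional contracts, with $0\notin K$
- $\mathcal C_k$: commitments of contract $k$; $\mathcal C_0$ is the set of mandatory commitments

**Parameters**

- $\alpha$: bunker price
- $c_v$, $M_v$: weekly cost ($c_v\ge0$) and available number of ships of type $v$
- $L_{ri}$, $L_r$: length of a leg and of the whole service
- $a_r$, $b>0$: fuel per unit distance is $a_r\cdot(\text{speed})^b$; the cubic law is $b=2$
- $h_{ri}\ge 0$: inventory cost per unit time on a leg
- $\tau_r$: total port time of service $r$
- $m_r^{\min}$: least number of ships on service $r$
- $\sigma_r:=m_r^{\min}-\tau_r>0$: least total sailing time; $\sigma:=\min_r\sigma_r$
- $w_k\ge0$: weekly value of contract $k$

**Decision variables**

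- $m_r$: number of ships on service $r$; its total sailing time is $x_r:=m_r-\tau_r$
- $t_{ri}$: sailing time on leg $i$ of service $r$

A *commitment* $(P,D)$ consists of an itinerary $P$, which may use legs of many services, and a limit $D$. The limit is net of port times and connection allowances, so the commitment is met if $\sum_{(r,i)\in P}t_{ri}\le D$. A contract is lost unless all of its commitments are met. Any nonincreasing step function giving the revenue of one itinerary is, up to a constant, a sum of contracts with one commitment each.

**Quantities to be calculated**

- $H:=\sum_v\sum_{r\in R_v}c_vm_r+\sum_{r,i}h_{ri}t_{ri}$: chartering and inventory cost
- $F:=\alpha\sum_{r,i}a_rL_{ri}^{1+b}t_{ri}^{-b}$: fuel cost
- $W$: total value of the lost contracts

The model with leg-specific speeds is

$$[\mathrm P]\qquad\min\ H+F+W\tag{1}$$

subject to

$$\sum_{i\in I_r}t_{ri}+\tau_r=m_r,\qquad m_r\in\mathbb Z,\qquad\forall r\in R\tag{2}$$

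$$\sum_{r\in R_v}m_r\le M_v,\qquad\forall v\in V\tag{3}$$

$$\sum_{(r,i)\in P}t_{ri}\le D,\qquad\forall (P,D)\in\mathcal C_0\tag{4}$$

$$t_{ri}\ge t_{ri}^{\min}:=\sigma_rL_{ri}/L_r,\qquad\forall r\in R,\ i\in I_r.\tag{5}$$

Model [P] makes assumptions that Wang and Wang (2016) did not need. The exponent $b$ is common, the legs of a service share one fuel curve, and the top speed in (5) is the speed at which $m_r^{\min}$ ships keep weekly frequency. Remark 1 relaxes the last two.

In the second model, **[P-u]**, each service sails at a single speed, so $t_{ri}=x_rL_{ri}/L_r$. Its fuel cost is given by an explicitly listed *fuel table*, which is a positive nonincreasing function $f_r$ on a finite set $X_r=\{\sigma_r,\sigma_r+1,\dots\}$. We require $x_r\in X_r$, (3) and (4), and we put $F=\sum_rf_r(x_r)$. No power law is assumed.

**Definition 1.** Let $\kappa,\beta\ge1$. A *$(\kappa,\beta)$-approximation* is an algorithm that, on every feasible instance, returns a feasible plan with

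$$H+F+W\le H^*+\kappa F^*+\beta W^*\tag{6}$$

for the costs $H^*,F^*,W^*$ of every feasible plan.

A $(\gamma,\gamma)$-approximation is within a factor $\gamma$ of the least total cost. Profit equals $\sum_kw_k-(H+F+W)$. Hence a $(\kappa,1)$-approximation earns at least the profit that would be optimal if fuel were $\kappa$ times as expensive.

## 4. A Polynomial-time Algorithm

### 4.1. A common form and the constant of a fuel table

We first treat a more general model **[Q]**. Each variable $x_j$ lies in a listed finite set $X_j$ and has a positive nonincreasing cost $f_j$, and $F=\sum_jf_j(x_j)$. The cost $H$ is affine with nonnegative slopes. Each $\mathcal C_k$, $k\in K\cup\{0\}$, is a list of rows $\rho\cdot x\le D$ with $\rho\ge0$. Model [P-u] has this form once (3) is included in $\mathcal C_0$.

For a probability distribution $p$ on a finite set $X$, let $Q_p$ be its nondecreasing quantile function, and put

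$$A_p(u):=\frac1u\int_0^uQ_p(s)\,ds,\qquad0<u\le1.$$

Thus $A_p(u)$ is the mean of the smallest fraction $u$ of the distribution. Write $\lfloor y\rfloor_X$ for the largest element of $X$ not exceeding $y$.

**Lemma 1.** *The function $A_p$ is nondecreasing and at least $\min X$, and $A_p(1)$ is the mean of $p$. If $0\le z(x)\le p(x)$ for all $x$ and $\sum_xz(x)=y>0$, then $\sum_xxz(x)\ge yA_p(y)$.*

*Proof.* The first claims hold because $A_p$ is the running average of $Q_p$. For the last, $\sum_xxz(x)$ is minimized by filling the smallest points of $X$ first, which gives $\int_0^yQ_p$. □

**Definition 2.** For a positive nonincreasing $f$ on $X$ and $\beta\ge1$, let $u_0:=1-1/\beta$ and

$$\Gamma_\beta(f):=\sup_p\ \frac{\beta\int_{u_0}^1f(\lfloor A_p(u)\rfloor_X)\,du}{\sum_xp(x)f(x)}.\tag{7}$$

Clearly $1\le\Gamma_\beta(f)\le\max f/\min f$.

### 4.2. Solving [Q] approximately

The following linear program chooses a distribution $p_j$ for each variable and an acceptance level $y_k$ for each contract. Write $\bar x_j:=\sum_xxp_j(x)$ and fix $y_0:=1$.

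$$[\mathrm{LP}]\qquad\min\ H(\bar x)+\kappa\sum_j\sum_{x\in X_j}f_j(x)p_j(x)+\beta\sum_{k\in K}w_k(1-y_k)$$

subject to the following, for all $j$ and all $k\in K\cup\{0\}$:

$$\sum_xp_j(x)=1,\qquad\sum_xz_{kj}(x)=y_k,\qquad0\le z_{kj}(x)\le p_j(x)\quad\forall x\in X_j,\tag{8}$$

$$\sum_j\rho_j\sum_xxz_{kj}(x)\le Dy_k,\qquad\forall(\rho,D)\in\mathcal C_k.\tag{9}$$

Given a feasible solution, define a family of plans by

$$x_j(u):=\lfloor A_{p_j}(u)\rfloor_{X_j},\qquad0<u\le1.\tag{10}$$

**Lemma 2.** *Every plan $x(u)$ is feasible, has $H(x(u))\le H(\bar x)$, and meets every contract with $y_k\ge u$.*

*Proof.* Let $y_k\ge u$ and $(\rho,D)\in\mathcal C_k$. Lemma 1 and (9) give

$$\rho\cdot x(u)\le\sum_j\rho_jA_{p_j}(y_k)\le\frac1{y_k}\sum_j\rho_j\sum_xxz_{kj}(x)\le D.$$

The case $k=0$ proves feasibility. The bound on $H$ follows from $x(u)\le\bar x$. □

> **Algorithm 1: AN APPROXIMATION ALGORITHM FOR [Q]**
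>
> **Step 1.** Solve [LP]. If it is infeasible, report that [Q] is infeasible and stop.
>
> **Step 2.** Compute $x(u)$ by (10) for each positive $u\in\{y_k:k\in K\cup\{0\}\}$.
>
> **Step 3.** Return the cheapest of these plans.

**Theorem 1.** *For rational $\beta\ge1$ and $\kappa\ge\max_j\Gamma_\beta(f_j)$, Algorithm 1 is a polynomial-time $(\kappa,\beta)$-approximation for [Q], and hence for [P-u].*

*Proof.* The linear program has polynomial size. Given a feasible plan $x^*$, let $p_j$ be the point mass at $x_j^*$, let $y_k\in\{0,1\}$ indicate whether contract $k$ is met, and put $z_{kj}=y_kp_j$. This satisfies (8) and (9), so the optimum of [LP] is at most the right side of (6).

Now take the optimal solution and put $\overline W(u):=\sum_{k\in K:\,y_k<u}w_k$. For $u\in(0,1]$, let $u'$ be the least value in Step 2 with $u'\ge u$. Then $\overline W(u')=\overline W(u)$ and $F(x(u'))\le F(x(u))$. By Lemma 2, the returned plan therefore costs at most

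$$H(\bar x)+F(x(u))+\overline W(u)\qquad\text{for every }u\in(0,1].$$

Average this over $u$ uniform on $(u_0,1]$. By (7), the second term averages to at most $\kappa\sum_{j,x}f_j(x)p_j(x)$. The probability that $u>y_k$ is at most $\beta(1-y_k)$. So the average is at most the optimum of [LP]. □

### 4.3. The constant for power-law fuel consumption

For $0<\lambda<\lambda_b:=(1+1/b)^b$, define

$$J(\lambda):=\int_0^1\frac{\lambda(b+1)s^b}{1-\lambda(b+1)s^b(1-s)}\,ds.\tag{11}$$

The maximum of $(b+1)s^b(1-s)$ is $1/\lambda_b$, attained at the interior point $b/(b+1)$. Hence $J$ increases continuously from $0$ to $\infty$. Let $\lambda(\beta)$ solve $J(\lambda)=\ln(1/u_0)$ for $\beta>1$, and let $\lambda(1):=\lambda_b$. Then $\lambda(\beta)$ is continuous and strictly decreasing. Put

$$\kappa_b(\beta):=\beta\lambda(\beta).$$

**Lemma 3.** *Let $Q$ be nondecreasing and integrable on $(0,1)$, with $\inf Q>0$, and let $A(u)=u^{-1}\int_0^uQ$. Then*

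$$\int_{u_0}^1A^{-b}\,du\le\lambda(\beta)\int_0^1Q^{-b}\,du.\tag{12}$$

*For $\beta>1$, equality holds for some such $Q\ge1$.*

*Proof.* Let $\beta>1$ and $\lambda=\lambda(\beta)$. For $u\in[u_0,1]$, define $s(u)$ by requiring the integral in (11), taken from $0$ to $s(u)$, to equal $\ln(1/u)$. Then $s$ decreases from $1$ to $0$. The function $g:=\lambda s^{b+1}$ is continuously differentiable and satisfies

$$ug'=-1+\lambda(b+1)s^b(1-s).$$

Put $\Psi:=g\,uA^{-b}$ and $z:=Q/A$. Since $uA'=Q-A$ almost everywhere,

$$\Psi'=A^{-b}\big[ug'+g(1+b-bz)\big]=A^{-b}\big[-1+\lambda\big((b+1)s^b-bs^{b+1}z\big)\big].$$

The expression $(b+1)s^b-bs^{b+1}z$ is the tangent to the convex function $z^{-b}$ at $z=1/s$. Therefore $\Psi'\le-A^{-b}+\lambda Q^{-b}$. Moreover $\Psi(1)=0$, and Jensen's inequality gives

$$\Psi(u_0)=\lambda u_0A(u_0)^{-b}\le\lambda\int_0^{u_0}Q^{-b}.$$

Integrating the bound on $\Psi'$ proves (12). Letting $\beta\downarrow1$ gives the case $\beta=1$, which is Knopp's inequality.

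For equality, take $Q=1$ on $(0,u_0]$. On $(u_0,1)$, solve $uA'=A(1/s-1)$ with $A(u_0)=1$, and set $Q=A/s$. Since $g'(1)=-1$, the function $1/s$ is integrable, so $A$ is bounded and $Q=(uA)'$ is integrable. This $Q$ is nondecreasing and makes both inequalities above tight. □

**Lemma 4.** *For an integer $\sigma\ge2$, let $f^\sigma(x)=x^{-b}$ on $\{\sigma,\dots,\sigma^2\}$. Then $\Gamma_\beta(f^\sigma)\to\kappa_b(\beta)$ as $\sigma\to\infty$.*

*Proof.* Rounding down within the table divides a number by at most $1+1/\sigma$. Lemma 3 thus gives $\Gamma_\beta(f^\sigma)\le(1+1/\sigma)^b\kappa_b(\beta)$.

For $\beta>1$, take the extremal $Q$ of Lemma 3, and let $p$ have quantile function $Q_\sigma=\min\{\sigma^2,\lfloor\sigma Q\rfloor\}$. Then $1\le Q_\sigma/\sigma\le Q$, and $Q_\sigma/\sigma\to Q$ pointwise. The numerator of (7) is at least $\sigma^{-b}\beta\int_{u_0}^1A^{-b}$. By dominated convergence, the denominator is $\sigma^{-b}(\int_0^1Q^{-b}+o(1))$. This proves the lower bound.

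For $\beta=1$, use $\Gamma_1\ge\Gamma_{\beta'}/\beta'$ and let $\beta'\downarrow1$. □

### 4.4. Leg-specific speeds

**Theorem 2.** *Fix rational $b>0$, $\beta\ge1$ and $\kappa>\kappa_b(\beta)$. Model [P] has a $((1+1/\sigma)^b\kappa,\beta)$-approximation whose running time is polynomial in the binary size of the input.*

*Proof.* Put $\theta=(1+1/\sigma)^b$ and fix a small rational $\epsilon>0$. We drop the integrality of $m_r$, eliminate $m_r$ by (2), and restrict $t_{ri}$ to

$$X_{ri}=\{t_{ri}^{\min}(1+\epsilon)^n:n=0,1,\dots\}\cap(0,\max_vM_v].$$

These sets have polynomial size. Choose rational nonincreasing costs $f_{ri}$ between $\theta$ and $(1+\epsilon)\theta$ times the fuel cost of the leg. This is an instance of [Q], and Lemma 3 gives $\Gamma_\beta(f_{ri})\le(1+\epsilon)^{b+1}\kappa_b(\beta)$.

Rounding a feasible plan of [P] down to the grid preserves every row that it satisfies. It does not increase $H$, and it multiplies fuel cost by at most $(1+\epsilon)^b$. For small enough $\epsilon$, Theorem 1 therefore yields times $\tilde t$ with

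$$H(\tilde t)+\theta F(\tilde t)+W(\tilde t)\le H^*+\theta\kappa F^*+\beta W^*.\tag{13}$$

It remains to restore weekly frequency. For service $r$, put $S=\sum_i\tilde t_{ri}$, $m_r=\lfloor S+\tau_r\rfloor$ and $S'=m_r-\tau_r$. Then $\sigma_r\le S'\le S<S'+1$. Set

$$t_{ri}=\min\{\tilde t_{ri},\pi L_{ri}\},$$

with $\pi$ chosen so that these times sum to $S'$. Since $\pi L_r\ge S'\ge\sigma_r$, constraint (5) holds. No time has increased, so (3) and (4) hold, and neither $H$ nor $W$ has increased.

The marginal fuel saving on leg $i$ is proportional to $(L_{ri}/t_{ri})^{b+1}$. It is the same on all shortened legs and at least as large on the others. By convexity, $t$ minimizes the fuel cost of the service among positive vectors that are at most $\tilde t$ and sum to $S'$. One such vector is $(S'/S)\tilde t$. Fuel cost has thus grown by a factor of at most $(S/S')^b\le\theta$, and (13) finishes the proof. □

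**Remark 1.** Suppose the coefficients $a_{ri}$ vary by leg and the times $t_{ri}^{\min}>0$ are arbitrary, with $\sigma:=\min_r\sum_it_{ri}^{\min}>1$. Use $t=(S'/S)\tilde t$ in the last step, noting that $S/S'<\sigma/(\sigma-1)$. The proof then gives the fuel factor $(\sigma/(\sigma-1))^b\kappa$. Speeds may exceed their limits by a factor of at most $\sigma/(\sigma-1)$, and all other constraints hold.

## 5. A matching lower bound

### 5.1. Statement and choice of parameters

**Theorem 3.** *Fix a fuel table $f$ on $X$, a number $\beta\ge1$, and $\kappa<\Gamma_\beta(f)$. Unless P = NP, the following hold.*

*(1) Model [P-u] has no polynomial-time $(\kappa,\beta)$-approximation, even if every service has table $f$, $H\equiv0$ and the fleet is ample.*

*(2) If $f(x)=x^{-b}$, the same is true of [P] on instances with $H\equiv0$ and all $\sigma_r=\min X$.*

We use the following published result.

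**Lemma 5** (Guruswami and Lee, 2018). *Fix integers $B,N\ge2$ and $\eta>0$. Given a $BN$-uniform hypergraph, it is NP-hard to distinguish between two cases.*

- *Yes: the vertices can be colored with $N$ colors so that every color occurs at least $B-1$ times in every hyperedge.*
- *No: every set containing at least a fraction $\eta$ of the vertices contains a hyperedge.*

For $q_1\le\dots\le q_n$ in $X$, write

$$\bar q_\ell=\frac{q_1+\dots+q_\ell}{\ell},\qquad\xi_\ell=\lfloor\bar q_\ell\rfloor_X,\qquad\omega_\ell=f(\xi_\ell)-f(\xi_{\ell+1})\ge0\quad(\ell<n).$$

Let $\ell_0$ be the least integer with $\ell_0/n>u_0$.

**Lemma 6.** *There are $n\ge2$ and $q_1\le\dots\le q_n$ in $X$, with $q_1=\min X$, such that*

$$Y:=\frac\kappa n\sum_{\ell=1}^nf(q_\ell)+\beta\sum_{\ell=\ell_0}^{n-1}\omega_\ell\Big(1-\frac\ell n\Big)<f(\xi_{\ell_0}).\tag{14}$$

*Proof.* Choose $p$ whose ratio in (7) exceeds $\kappa$. Put $q_\ell=Q_p((\ell-2)/n)$, where $Q_p(s):=\min X$ for $s\le0$. If $\lceil nu\rceil=\ell\ge2$, then

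$$A_p(u)\ge A_p\Big(\frac{\ell-1}n\Big)\ge\frac{q_2+\dots+q_\ell}{\ell-1}\ge\bar q_\ell.$$

Also $A_p(u)\ge\bar q_1$ for all $u$. So, for $U$ uniform on $(u_0,1]$, the expectation $\mathbb Ef(\xi_{\lceil nU\rceil})$ is at least the numerator in (7). As $n\to\infty$, the mean $n^{-1}\sum_\ell f(q_\ell)$ tends to the denominator. For large $n$, therefore,

$$\frac\kappa n\sum_\ell f(q_\ell)<\mathbb Ef(\xi_{\lceil nU\rceil})=f(\xi_{\ell_0})-\sum_{\ell=\ell_0}^{n-1}\omega_\ell\Pr(U>\ell/n).$$

Finally, $\Pr(U>\ell/n)=\beta(1-\ell/n)$ for $\ell\ge\ell_0$. □

Fix such a sequence. Choose a rational $\delta\in(0,1/2)$ such that no interval $(\bar q_\ell,\bar q_\ell+2\delta]$ meets $\min X+\mathbb Z$. Put $\Delta=q_n-q_1$ and $N=n!$. Choose an integer $B\ge\max\{2,n\Delta/\delta\}$, and put $d=BN$ and $\Lambda=2d^n$. The constant $\eta$ will be chosen last.

### 5.2. The shipping network

Take a $d$-uniform hypergraph with vertex set $\Omega$. Form a tree whose nodes of *level* $\ell$, $0\le\ell\le n$, are the strings in $\Omega^{n-\ell}$. The root is the empty string, and the children of a node $\nu$ are the strings $\nu o$ with $o\in\Omega$.

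**Services.** Each leaf is a service. All services sail the same loop of $\Lambda$ ports, with legs of length $1/\Lambda$ and $\sigma_r=\min X$. The port time is chosen so that $\sigma_r+\tau_r$ is an integer. In [P-u] the table is $f$. In [P] we take $\alpha a_r=1$, so by convexity a service has fuel cost at least $x_r^{-b}$, with equality at uniform speed. We set $H\equiv0$ and provide enough ships for every service to have $x_r=\max X$.

**Selections.** The only *selection* at a leaf is the leaf itself. A selection at another node $\nu$ is obtained by choosing a hyperedge, choosing a selection at $\nu o$ for each vertex $o$ of that hyperedge, and concatenating these lists. A selection at level $\ell$ is thus a list of $d^\ell$ services.

**Commitments.** Each selection at level $\ell\ge1$ gives two commitments, one for each half of the loop. The half is cut into $d^\ell$ equal consecutive blocks of legs, and the cargo travels over the $j$-th block on the $j$-th service of the selection. The limit is $(\bar q_\ell+\delta)/2$. At uniform speeds, each of the two commitments says that the mean of $x_r$ over the selection is at most $\bar q_\ell+\delta$.

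**Contracts.** The commitments at the root are mandatory. For each node of level $\ell$ with $\ell_0\le\ell<n$, all commitments at that node form one contract of value $|\Omega|^\ell\omega_\ell$. This is $\omega_\ell$ for each service below the node.

Since $n$ and $d$ are constants, the instance has polynomial size. It is feasible, because sailing at top speed meets every commitment.

### 5.3. The two cases

**Lemma 7.** *In the Yes case, some feasible plan with uniform speeds has $\kappa F+\beta W\le Y|R|$.*

*Proof.* For $\ell=1,\dots,n$, choose independently a uniformly random set $Z_\ell$ of $N/\ell$ colors. Give the service $o_no_{n-1}\cdots o_1$ the sailing time $q_\ell$, where $\ell$ is the largest index for which the color of $o_\ell$ lies in $Z_\ell$. Such an index exists because $Z_1$ contains every color.

Call a node $o_n\cdots o_{\ell+1}$ *open* if, for every $j>\ell$, the color of $o_j$ is outside $Z_j$. This has probability $\prod_{j>\ell}(1-1/j)=\ell/n$. In particular the root is always open, and the index assigned to any service is uniform on $\{1,\dots,n\}$.

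We claim that every selection at an open node of level $\ell\ge1$ has mean sailing time at most $\bar q_\ell+\ell\Delta/B$. For $\ell=1$, all its members have time $q_1$. For $\ell\ge2$, a fraction $\phi\ge(1-1/\ell)(1-1/B)$ of the chosen hyperedge has colors outside $Z_\ell$. These vertices lead to open children. Below the other children, every service has time $q_\ell$. By induction, the mean is at most

$$q_\ell-\phi(q_\ell-\bar q_{\ell-1})+\frac{(\ell-1)\Delta}B\le q_\ell-\Big(1-\frac1\ell\Big)(q_\ell-\bar q_{\ell-1})+\frac{\ell\Delta}B=\bar q_\ell+\frac{\ell\Delta}B.$$

Since $n\Delta/B\le\delta$, all commitments at open nodes are met. The plan is therefore always feasible, and a contract of level $\ell$ is lost with probability at most $1-\ell/n$. The expectation of $\kappa F+\beta W$ is at most $Y|R|$. □

**Lemma 8.** *In the No case, any set containing more than a fraction $\ell\eta$ of the services below a node of level $\ell$ contains a selection at that node.*

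*Proof.* For $\ell=0$ the set contains the leaf. For $\ell\ge1$, consider the children below which the set has density greater than $(\ell-1)\eta$. They form more than a fraction $\eta$ of all children, since otherwise the overall density would be at most $\ell\eta$. Their last letters therefore contain a hyperedge. Apply induction to each vertex of this hyperedge. □

**Lemma 9.** *There is a constant $T$, independent of $\eta$ and of the hypergraph, such that in the No case every feasible plan of either model has*

$$F+W\ge(1-Tn^2\eta)\,f(\xi_{\ell_0})\,|R|.$$

*Proof.* Define the *profile* of a service by capping each leg time at $\max X+1$ and rounding down to a multiple of $\delta/\Lambda$. Let $T$ be the number of possible profiles.

Suppose that all members of a selection of level $\ell$ have the same profile, and that its two commitments are met. Adding the commitments shows that the entries of the profile sum to at most $\bar q_\ell+\delta$. The capped leg times of each member then sum to at most $\bar q_\ell+2\delta<\max X+1$. So no time was capped, and each member has $x_r\le\bar q_\ell+2\delta$. By the choice of $\delta$, this forces $x_r\le\xi_\ell$.

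Call a node of level $\ell\ge\ell_0$ *honored* if all its commitments are met. Below an honored node, at most a fraction $Tn\eta$ of the services have $x_r>\xi_\ell$. Otherwise those with some one profile would have density greater than $n\eta$. They would contain a selection by Lemma 8, contradicting the previous paragraph.

Summing over levels, all but a fraction $Tn^2\eta$ of the services satisfy $x_r\le\xi_\ell$ whenever their ancestor of level $\ell$ is honored. Take such a service, and let $\ell\ge\ell_0$ be the lowest level of an honored ancestor. This level exists because the root is honored. The fuel cost of the service is at least $f(\xi_\ell)$. Its share of the lost contracts is at least

$$\omega_{\ell_0}+\dots+\omega_{\ell-1}=f(\xi_{\ell_0})-f(\xi_\ell).$$

Together these amount to at least $f(\xi_{\ell_0})$. □

*Proof of Theorem 3.* By (14), we can fix $\eta>0$ with $(1-Tn^2\eta)f(\xi_{\ell_0})>Y$. In the Yes case, a $(\kappa,\beta)$-approximation returns a plan of cost at most $Y|R|$, by Lemma 7. In the No case, every plan costs more than this by a constant factor, by Lemma 9. The algorithm would thus distinguish the two cases of Lemma 5. □

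### 5.4. The threshold for long services

Define

$$\gamma_b:=\frac1{1-\exp(-J(1))}.$$

This is the value of $\beta$ at which $\lambda(\beta)=1$.

**Corollary 1.** *Fix a rational $b>0$, and consider [P] restricted to instances with $\sigma\ge\sigma_0$.*

*(1) If $\gamma>\gamma_b$, total cost can be approximated within $\gamma$ in polynomial time once $\sigma_0$ is large enough. If $\gamma<\gamma_b$, this is NP-hard for every $\sigma_0$.*

*(2) If $\kappa>(1+1/b)^b$, there is a polynomial-time $(\kappa,1)$-approximation once $\sigma_0$ is large enough. If $\kappa<(1+1/b)^b$, this is NP-hard for every $\sigma_0$.*

*Proof.* We have $\kappa_b(\beta)<\beta$ for $\beta>\gamma_b$, and $\kappa_b(\beta)>\beta$ for $\beta<\gamma_b$. Also $\kappa_b(1)=(1+1/b)^b$. The positive claims follow from Theorem 2. The negative claims follow from Lemma 4 and Theorem 3(2), since with $H\equiv0$ an approximation within $\gamma$ is a $(\gamma,\gamma)$-approximation. □

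**Remark 2.** Take $X=\{\sigma,\sigma+1\}$ and $f(x)=x^{-b}$. Letting $p(\sigma)\downarrow0$ shows that $\Gamma_\beta(f)=(1+1/\sigma)^b$. In the reduction every $\xi_\ell$ equals $\sigma$, so all contracts have value zero. Hence mandatory limits across services alone make it NP-hard to approximate within any constant below $(1+1/\sigma)^b$. The restriction of limits to individual services in Wang and Wang (2016) therefore cannot simply be dropped.

## 6. Freight pricing in place of contracts

Suppose that the line chooses, for each itinerary, one of finitely many cargo volumes. Each volume sells at a rate that falls linearly with transit time. The best revenue is then a maximum of nonincreasing affine functions of transit time.

Let **[P-price]** be [P-u] with such revenues in place of contracts. Fleet limits and mandatory commitments remain. Let $\Pi$ denote revenue minus $H+F$. An algorithm has *fuel factor* $\kappa$ if it returns a feasible plan with $\Pi\ge\Pi^*-(\kappa-1)F^*$ for every feasible comparison plan. Define

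$$\Gamma'(f):=\sup_p\frac{\sum_xp(x)f(\min\{x,\lfloor A_p(1)\rfloor_X\})}{\sum_xp(x)f(x)}.$$

**Theorem 4.** *(1) Every rational fuel factor $\kappa\ge\max_r\Gamma'(f_r)$ is attainable for [P-price] in polynomial time.*

*(2) For every convex fuel table $f$, attaining a fuel factor $\kappa<\Gamma'(f)$ is NP-hard, even if all services have table $f$.*

*(3) For $b=2$, $\Gamma'(f^\sigma)\to1+8(3+2\sqrt6)/405\approx1.156$ as $\sigma\to\infty$.*

*Proof.* (1) Each revenue function is a nonincreasing affine function plus terms $w_k\max\{0,D_k-\rho_k\cdot x\}$ with $w_k\ge0$ and $\rho_k\ge0$. Absorb the affine parts into $H$. Subject to (8), and to (9) for $k=0$ only, maximize

$$\sum_kw_k\Big(D_ky_k-\sum_r\rho_{kr}\sum_xxz_{kr}(x)\Big)-H(\bar x)-\kappa\sum_{r,x}f_r(x)p_r(x).$$

Point masses show that the optimum is at least $\Pi^*-(\kappa-1)F^*$.

We draw all variables at a common quantile, as is standard for submodular functions (Bach, 2019), and then truncate:

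$$x_r(u)=\min\{Q_{p_r}(u),\lfloor\bar x_r\rfloor_{X_r}\}.$$

Since $x(u)\le\bar x$, this plan is feasible and $H(x(u))\le H(\bar x)$. For $u$ uniform on $(0,1]$, its expected fuel cost is at most $\kappa\sum_{r,x}f_r(x)p_r(x)$. The expectation of the $k$-th revenue term is at least $w_k\int_0^{y_k}(D_k-\sum_r\rho_{kr}Q_{p_r}(u))\,du$. By Lemma 1, this is at least the $k$-th term of the objective. There are polynomially many distinct plans $x(u)$, and we return the best.

(2) Take $p$ with ratio greater than $\kappa$, and define $q_\ell=Q_p((\ell-2)/n)$ as in Lemma 6. Then $q_{\lceil nu\rceil}\le Q_p(u)$ and $\bar q_n\le A_p(1)$. For large $n$, therefore,

$$G:=\frac1n\sum_\ell\big[f(\min\{q_\ell,\xi_n\})-\kappa f(q_\ell)\big]>0.$$

Choose $\delta$ and $B$ as before, and apply Lemma 5 with $N=n$ and $\eta<G/f(\xi_n)$. Create one service per vertex. Use mandatory commitments as in Section 5.2 to bound the mean of $x_r$ over each hyperedge by $\bar q_n+\delta$. Give one leg of each service the revenue $f(\min\{x_r,\xi_n\})$, interpolated linearly. This function is convex and nonincreasing. Chartering and inventory costs are zero.

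In the Yes case, assign $q_1,\dots,q_n$ to the colors by a random bijection. Every hyperedge has mean at most $\bar q_n+\Delta/B$, and the expected revenue minus $\kappa F$ is $G|R|$. The algorithm must then earn at least $G|R|$.

In the No case, the services with $x_r>\xi_n$ contain no hyperedge, so they form a fraction less than $\eta$. Each earns at most $f(\xi_n)$, and every other service earns zero profit. Every plan thus earns less than $G|R|$.

(3) Let $\mu=(6+4\sqrt6)/15$ and $\kappa'=1+4\mu/27$, which is the stated constant. Since $15\mu^2=12\mu+4$, we also have $\kappa'=4(1+\mu)^3/(27\mu^2)$. For $x>0$,

$$\min\{x,1\}^{-2}+\mu(1-x)\le\kappa'x^{-2}.$$

To check this, multiply by $x^2$ and maximize separately on $(0,1]$ and $[1,\infty)$. Equality holds at $x_1=2/3$ and at $x_2=2(1+\mu)/(3\mu)>1$.

Scale a distribution to have mean one and take expectations. Allowing for rounding gives $\Gamma'(f^\sigma)\le(1+1/\sigma)^2\kappa'$. For the lower bound, take the distribution with mean one on $\{x_1,x_2\}$, multiply its support by $\sigma/x_1$, and round down. Its ratio tends to $\kappa'$. □

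## 7. Numerical values of the thresholds

This section evaluates the constants; we report no computational experiments. For the cubic law,

$$J(1)=\int_0^1\frac{3s^2}{1-3s^2+3s^3}\,ds\approx1.4754,\qquad\gamma_2\approx1.2965.$$

Table 1 lists further points obtained from (11).

**Table 1: The limiting trade-off under the cubic law (rounded)**

| Factor $\beta$ on lost contracts | 1 | 1.05 | 1.30 | 2.46 | 6.21 |
|---|---|---|---|---|---|
| Factor $\kappa_2(\beta)$ on fuel | 2.25 | 1.57 | 1.30 | 1.11 | 1.04 |

These values allow an arbitrarily wide range of speeds. For a particular range, the threshold of [P-u] is given by (7). As an example, take $X=\{7,8,9,10\}$ and $f(x)=x^{-2}$. Put almost equal masses on 8 and 10 and a vanishing mass on 7. This gives

$$\Gamma_1(f)\ge\frac{f(7)+f(8)}{f(8)+f(10)}>1.406.$$

Conversely, $s-Q_p$ has a nonnegative integral over the initial interval $\{u:A_p(u)<s\}$. The length of this interval is therefore at most $\sum_xp(x)\max\{0,1+\mu_s(s-x)\}$ for any $\mu_s\ge0$. The numerator of (7) is $f(10)$ plus the sum of these lengths weighted by $f(s-1)-f(s)$, for $s=8,9,10$. Taking $(\mu_8,\mu_9,\mu_{10})=(1,0.477,0)$ and comparing the coefficients of $p(x)$ gives $\Gamma_1(f)<1.407$.

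## 8. Concluding comments

Transit time limits across services make sailing speed optimization NP-hard, but the loss can be bounded independently of the network. With a single speed per service, the best guarantee is exactly the constant (7) of the fuel table. With leg-specific speeds, the threshold is determined in the limit of long services. Theorem 1 uses only separable nonincreasing costs and nonnegative linear limits, so it also applies to other resource allocation problems with optional deadlines.

Several questions remain open. We have not determined the exact threshold of [P] for a fixed $\sigma$. Our lower bounds use itineraries with many transshipments, and Theorem 3 in general uses contracts with many itineraries. Better guarantees may exist when either number is small. Binding ship capacities, a choice of itineraries, and connection times that depend on the timetable are outside our models.

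## References

Bach, F., 2019. Submodular functions: from discrete to continuous domains. Mathematical Programming 175, 419–459.

Beesack, P. R., 1961. Hardy's inequality and its extensions. Pacific Journal of Mathematics 11, 39–61.

Bienstock, D., Goemans, M. X., Simchi-Levi, D., Williamson, D., 1993. A note on the prize collecting traveling salesman problem. Mathematical Programming 59, 413–420.

Blackwell, D., Dubins, L. E., 1963. A converse to the dominated convergence theorem. Illinois Journal of Mathematics 7, 508–514.

Guruswami, V., Lee, E., 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica 38, 547–599. Also ECCC Report TR14-043.

Karsten, C. V., Ropke, S., Pisinger, D., 2018. Simultaneous optimization of container ship sailing speed and container routing with transit time restrictions. Transportation Science 52 (4), 769–787.

Knopp, K., 1928. Über Reihen mit positiven Gliedern. Journal of the London Mathematical Society 3, 205–211.

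Kumar, A., Manokaran, R., Tulsiani, M., Vishnoi, N. K., 2011. On LP-based approximability for strict CSPs. In: Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms, 1560–1573.

Meilijson, I., Nádas, A., 1979. Convex majorization with an application to the length of critical paths. Journal of Applied Probability 16, 671–677.

Reinhardt, L., Pisinger, D., Sigurd, M., Ahmt, J., 2020. Speed optimizations for liner networks with business constraints. European Journal of Operational Research 285 (3), 1127–1140.

Ronen, D., 2011. The effect of oil price on containership speed and fleet size. Journal of the Operational Research Society 62 (1), 211–216.

Wang, S., 2016. Fundamental properties and pseudo-polynomial-time algorithm for network containership sailing speed optimization. European Journal of Operational Research 250 (1), 46–55.

Wang, S., Meng, Q., Liu, Z., 2013. Containership scheduling with transit-time-sensitive container shipment demand. Transportation Research Part B 54, 68–83.

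Wang, S., Wang, X., 2016. A polynomial-time algorithm for sailing speed optimization with containership resource sharing. Transportation Research Part B, doi:10.1016/j.trb.2016.08.003.

Williamson, D. P., Shmoys, D. B., 2011. The Design of Approximation Algorithms. Cambridge University Press.
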